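# A Short Proof of the PAC Generalization Bound for Co-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Littman and McAllester showed that when two views of an instance are independent given its label, agreement between two rules on unlabeled data bounds their generalization error, up to a permutation of the labels. Here we prove their theorem by one application of Hoeffding's inequality, a union bound, and the pigeonhole principle. The proof covers partial rules and any number $k \geq 2$ of labels. It also strengthens the theorem: the denominator of the original bound disappears, and the failure probability is halved.

## 1 Introduction

This paper concerns what can be inferred about a classifier from its agreement with another. In co-training, introduced by Blum and Mitchell (1998), an instance has two views $x_1$ and $x_2$, assumed independent given the label $y$. One rule $h_1$ is learned from the first view and another rule $h_2$ from the second. Collins and Singer (1999) proposed choosing the rules so that they agree on unlabeled data.

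Dasgupta, Littman and McAllester (2001), henceforth DLM, justified this proposal with a finite-sample bound for multiclass rules that may abstain. Their proof has four stages. It estimates the true disagreement rates from the sample (their Lemma 2). It averages over the hidden label to match the outputs of $h_1$ with the labels (Lemma 3). It then bounds the precision of $h_2$ from below, by expanding the agreement margin over the labels and controlling the signs of the cross terms (Lemma 4). Finally it divides disagreement by precision to bound the error of $h_1$.

Short arguments are known for related two-class statements about true probabilities. Abney (2002) argues geometrically that, under a nontriviality condition, a binary rule or its complement has error at most its rate of disagreement with a conditionally independent rule. His bound already has no denominator. In work on binary label noise, Liu and Tao (2016) bound each flip rate by a conditional probability of the noisy label given the instance. With $h_1$ read as the noisy label, this is a two-class, infinite-sample counterpart of our Lemma 2. Neither statement gives the multiclass theorem for partial rules.

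Here we prove the full theorem without any reference to the accuracy of $h_2$. If $h_1$ usually outputs $i$ on the points where $h_2 = i$, then up to sampling error it must output $i$ at least as reliably on some one true class. There are $k$ outputs and only $k$ classes, so that class is the only one matched with $i$, and its error rate has already been bounded.

The counting step is from DLM's Lemma 3. The weighted union bound, and the use of conditioning to handle a subsample of random size, are also theirs. We make two changes. First, we condition on the hidden labels of the sample, so that Hoeffding's inequality applies directly to the class error rates and the true disagreement rate is never needed. Second, we carry the numerical bound through the counting step, where DLM weaken it to $1/2$. Their last two stages then become unnecessary.

## 2 The Main Result

We first fix notation, following DLM. Let $P$ be a distribution on triples $\langle x_1, y, x_2\rangle$ with $y \in \{1,\ldots,k\}$, under which $x_1$ and $x_2$ are independent given $y$. The sample $S$ consists of $m$ independent draws from $P$, whose labels are hidden from the learner. We write $S(\Psi)$ for the sample points satisfying $\Psi$, and $\widehat P(\Phi \mid \Psi)$ for the fraction of those points that satisfy $\Phi$.

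A *partial rule* takes values in $\{1,\ldots,k,\bot\}$, where $\bot$ means that it abstains. The rule $h_1$ is a function of $x_1$, and $h_2$ is a function of $x_2$. Each view has a fixed countable class of rules, with description lengths $|h|$ obeying the Kraft inequality $\sum_h 2^{-|h|} \leq 1$. Like DLM, we consider rules $h_1$ with $P(h_1 \neq \bot) > 0$, and associate with each the map

$$f(l) = \arg\max_{1 \leq i \leq k} P(h_1 = i \mid y = l).$$

Ties may be broken in any way, and $f(l)$ is arbitrary if $P(y = l) = 0$.

For $\delta \in (0,1)$, a pair of rules, and $1 \leq i \leq k$, let $n_i = |S(h_2 = i,\ h_1 \neq \bot)|$ and define

$$
\begin{aligned}
\epsilon_i &= \sqrt{\frac{(\ln 2)(|h_1| + |h_2|) + \ln\frac{2k}{\delta}}{2 n_i}},\\[4pt]
u_i &= \widehat P(h_1 \neq i \mid h_2 = i,\ h_1 \neq \bot) + \epsilon_i,\\[4pt]
\gamma_i &= \widehat P(h_1 = i \mid h_2 = i,\ h_1 \neq \bot) - \widehat P(h_1 \neq i \mid h_2 = i,\ h_1 \neq \bot) - 2\epsilon_i .
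\end{aligned}
$$

When $n_i = 0$ we take $u_i = \infty$ and $\gamma_i = -\infty$. All these quantities can be computed without labels. The two empirical probabilities in $\gamma_i$ sum to one, so

$$\gamma_i = 1 - 2u_i .$$

In particular $\gamma_i \leq 1$, and the condition $\gamma_i > 0$ says exactly that $u_i < 1/2$.

**Theorem 1** *With probability at least $1 - \delta/2$, every pair $h_1, h_2$ with $\gamma_1, \ldots, \gamma_k > 0$ has the following properties: (a) $f$ is a permutation, and (b) for each $i$,*

$$P(h_1 \neq i \mid f(y) = i,\ h_1 \neq \bot) \;\leq\; u_i \;\leq\; \frac{u_i}{\gamma_i}.$$

DLM's Theorem 1 has the same hypothesis, and asserts (a) and the bound $u_i/\gamma_i$ with probability at least $1-\delta$. It is therefore contained in this statement. The gain matters when agreement is moderate: at $u_i = 1/3$, their bound equals $1$.

The bound $u_i$ cannot be reduced by a constant factor. Take $h_2 = x_2 = y$ with $y$ uniform, and let $h_1$ be a total rule whose error on each class lies in $(0, 1/2)$. Then $f$ is the identity, and as $m$ grows, $u_i$ converges almost surely to the error on class $i$.

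## 3 The Analysis

The only outside result we use is the inequality of Hoeffding (1963). If $Z_1, \ldots, Z_n$ are independent $\{0,1\}$-valued variables, each with mean at least $\mu$, then for $\epsilon > 0$,

$$\Pr\Big(\frac1n \sum_{j} Z_j + \epsilon < \mu\Big) \;\leq\; e^{-2n\epsilon^2}. \tag{1}$$

The variables need not be identically distributed.

For a rule $h_1$ and an output $i$, consider the class on which $h_1$ outputs $i$ most reliably, and put

$$\mu_i = \min_l \, P(h_1 \neq i \mid y = l,\ h_1 \neq \bot).$$

The minimum is over the labels $l$ with $P(y = l,\ h_1 \neq \bot) > 0$. It does not depend on the sample.

**Lemma 2** *With probability at least $1 - \delta/2$, we have $\mu_i \leq u_i$ for all $h_1$, $h_2$ and $i$.*

*Proof.* Fix $h_1$, $h_2$ and $i$. At every sample point, condition on the label, the value of $h_2$, and whether $h_1$ abstains. The points remain independent, since each condition involves only one of them. The subsample $S(h_2 = i,\ h_1 \neq \bot)$ now occupies a fixed set of $n_i$ positions. We may assume $n_i > 0$, as otherwise $u_i = \infty$. A point of this subsample with label $l$ has $h_1 \neq i$ with probability

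$$P(h_1 \neq i \mid y = l,\ h_2 = i,\ h_1 \neq \bot) \;=\; P(h_1 \neq i \mid y = l,\ h_1 \neq \bot) \;\geq\; \mu_i, \tag{2}$$

because $h_1$ and $h_2$ are independent given $y$. By (1), the conditional probability that $u_i < \mu_i$ is at most

$$e^{-2 n_i \epsilon_i^2} \;=\; 2^{-|h_1|}\, 2^{-|h_2|}\, \frac{\delta}{2k}.$$

The right side does not depend on the values conditioned on, so it also bounds the unconditional probability. By the Kraft inequality, its sum over $h_1$, $h_2$ and $i$ is at most $\delta/2$. ∎

*Proof of Theorem 1.* Suppose the event of Lemma 2 holds and every $\gamma_i$ is positive. For each $i$, let $l_i$ be a label attaining the minimum $\mu_i$. Then

$$P(h_1 \neq i \mid y = l_i,\ h_1 \neq \bot) \;\leq\; u_i \;<\; 1/2. \tag{3}$$

So on class $l_i$, the output $i$ is more likely than all other outputs in $\{1,\ldots,k\}$ together, which gives $f(l_i) = i$. Thus $f$ maps $\{1,\ldots,k\}$ onto itself, proving (a). It follows that $f(y) = i$ is the same event as $y = l_i$, so (3) is the first inequality of (b). The second holds because $0 < \gamma_i \leq 1$. ∎

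## 4 Bounding Total Error

The improvement carries over to DLM's bound on total error. If abstentions are replaced by uniform guesses, the probability of missing $f(y)$ is

$$\mathrm{error}(h_1) = P(h_1 \neq \bot)\,P(h_1 \neq f(y) \mid h_1 \neq \bot) + \frac{k-1}{k}\,P(h_1 = \bot).$$

Define

$$u = \max_i u_i, \qquad a = \widehat P(h_1 = \bot) + \sqrt{\frac{(\ln 2)|h_1| + \ln\frac{2}{\delta}}{2m}} .$$

**Corollary 3** *With probability at least $1 - \delta$, every pair $h_1, h_2$ with $u < 1/2$ satisfies*

$$\mathrm{error}(h_1) \;\leq\; (1 - a)\,u + \frac{k-1}{k}\,a .$$

*Proof.* Write $q = P(h_1 = \bot)$. By (1), a given $h_1$ has $a < q$ with probability at most $2^{-|h_1|}\delta/2$. So with probability at least $1-\delta$, the event of Theorem 1 holds and $q \leq a$ for every $h_1$. Averaging (b) over the value of $f(y)$ gives $P(h_1 \neq f(y) \mid h_1 \neq \bot) \leq u$, and hence

$$\mathrm{error}(h_1) \leq (1-q)\,u + \frac{k-1}{k}\,q.$$

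Since $u < 1/2 \leq (k-1)/k$, the right side increases with $q$, and we may replace $q$ by $a$. ∎

DLM's Corollary 5 has the same form, with $\max_i u_i/\gamma_i$ in place of $u$ and slightly larger sampling terms. It also assumes that this maximum is at most $(k-1)/k$. No such additional assumption is needed here.

## 5 Future Directions

DLM ask how far conditional independence can be relaxed. Our proof uses it only for the equality in (2). Suppose instead that the left side of that equality, whenever defined, falls short of the right side by at most $\tau$. The same proof then gives $\mu_i \leq u_i + \tau$ in Lemma 2. Consequently, if every $u_i + \tau$ is below $1/2$, then $f$ is a permutation and the error in (b) is at most $u_i + \tau$. However, $\tau$ depends on the hidden labels, and it would be useful to find natural models in which it can be bounded with little labeled data.

**Literature cited**

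Abney, S. (2002) Bootstrapping. *ACL*, 360–367.

Blum, A. & Mitchell, T. (1998) Combining labeled and unlabeled data with co-training. *COLT*.

Collins, M. & Singer, Y. (1999) Unsupervised models for named entity classification. *EMNLP*.

Dasgupta, S., Littman, M. L. & McAllester, D. (2001) PAC generalization bounds for co-training. *NIPS 14*, 375–382.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Liu, T. & Tao, D. (2016) Classification with noisy labels by importance reweighting. *IEEE Trans. Pattern Anal. Mach. Intell.*, 38:447–461. arXiv:1411.7718.
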